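# THE KERNELS THAT MAKE A SMOOTHED MINIMUM DISTANCE ESTIMATE CONSISTENT UNDER SHAPE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimate of Cao and Devroye chooses a smoothing factor and a member of a target class by minimizing the $L_1$ distance between that member and the kernel estimate. For densities on the line and nonnegative kernels $K$, we show that it is consistent for all unimodal densities, with the unimodal class as target, if and only if $t\hat K'(t)$ does not agree near the origin with the Fourier transform of an integrable function. Every kernel with a finite mean or with monotone tails therefore fails. Suitable kernels do exist, and their tails can be as light as an infinite mean permits. For the log-concave class, a kernel of bounded variation is suitable if and only if it has no exponential moment. The proofs identify the densities that are convolution quotients of two unimodal, or of two log-concave, densities.

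**Keywords and phrases.** Minimum distance estimate, kernel estimate, inconsistency, unimodality, log-concavity, Wiener's lemma.

**2020 Mathematics Subject Classifications:** Primary 62G07; secondary 60E10.

## 1. Introduction.

Suppose that we know a density to be unimodal and know nothing else. Can this knowledge alone select the smoothing factor of a kernel estimate? The smoothed minimum distance method, suggested by Cao, Cuevas and Fraiman (1995) and analyzed by Cao and Devroye (1996), takes the factor that brings the kernel estimate closest to the class. We determine the kernels for which this succeeds. None of the usual kernels is among them.

Let $X_1,\ldots,X_n$ be independent with density $f$ on $\mathbb R$, and let $\mathcal G$ be a class of densities containing $f$. A kernel is an almost everywhere continuous density $K$. With $K_h(x)=K(x/h)/h$, put
$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \Delta_n(h)=\inf_{g\in\mathcal G}\int|g-f_{nh}| .$$
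A *solution* is a measurable pair $(g_n,H)\in\mathcal G\times(0,\infty)$ with
$$\int|g_n-f_{nH}|\le\inf_{h>0}\Delta_n(h)+\frac1n .$$
Solutions always exist, and exact minimizers are solutions. Rescaling $K$ changes neither $g_n$ nor $f_{nH}$.

Cao and Devroye proved that both estimates converge to $f$ in probability under two conditions. One limits the richness of $\mathcal G$. The other concerns the kernel:

(i) for every $\delta>0$, $\ \inf_{g\in\mathcal G,\,h\ge\delta}\int|g-K_h*f|>0$.

They meet (i) with a skewed kernel for the symmetric unimodal densities, and with a kernel having polynomial tails for the log-concave densities. They do not treat the class of all unimodal densities, and they prove no converse. A converse needs a separate argument. When (i) fails, $\Delta_n(h)$ may tend to zero both for fixed and for vanishing $h$, and the outcome depends on which of two small random quantities is smaller.

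**Convolution quotients.** Condition (i) raises a question about densities: given $K$, is there *some* unimodal $f$ for which $K*f$ is unimodal? Ibragimov (1956) showed that *every* unimodal $f$ has this property exactly when $K$ is log-concave. Hasebe and Ueda (2018) take $f$ normal with large variance. They show that a subgaussian tail of $K$ suffices, and that slightly heavier tails do not. They also treat two stable laws. When $f$ may be any unimodal density, we find that a finite mean suffices, and we give a necessary and sufficient condition.

**Related work on log-concavity.** Brigati and Pedrotti (2024) show that no tail decay short of compact support guarantees that a wide normal density makes a convolution log-concave. Mao, Xia and Hu (2018) study the set of laws whose convolution with a given law is log-concave. We show that one exponential moment suffices if the normal density is replaced by a small power of the hyperbolic secant.

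## 2. The main results.

Write $\hat v(t)=\int e^{itx}v(x)\,dx$. Call $v\in L_1$ *tame* if there are $r>0$ and $u\in L_1$ such that, for $0<|t|<r$, $\hat v$ is differentiable and
$$t\,\hat v'(t)=\hat u(t). \tag{1}$$
The tame functions form a linear space that is invariant under rescaling and reflection.

Let $\mathcal U_k$ consist of the densities having a version that is monotone on each of at most $2k$ intervals partitioning the line. These are the densities with at most $k$ modes, and $\mathcal U_1$ is the unimodal class. Let $\mathcal L\subset\mathcal U_1$ be the log-concave class. By *the two errors* we mean $\int|g_n-f|$ and $\int|f_{nH}-f|$. All statements hold for every sequence of solutions.

**Theorem 1.** *Let $k\ge1$.*

*A. If $K$ is not tame and $f\in\mathcal G\subseteq\mathcal U_k$, then the two errors tend to zero almost surely.*

*B. If $K$ is tame and $\mathcal U_1\subseteq\mathcal G\subseteq\mathcal U_k$, then there are a smooth symmetric unimodal density $f$, a constant $c>0$, and a sequence of sample sizes along which the two errors exceed $c$ with probability tending to one.*

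We say that $K$ has an exponential moment if $\int e^{\epsilon|x|}K(x)\,dx<\infty$ for some $\epsilon>0$.

**Theorem 2.** *Let $\mathcal G=\mathcal L$.*

*A. If $K$ has no exponential moment, then the two errors tend to zero almost surely for every $f\in\mathcal L$.*

*B. Let $K$ have bounded variation and an exponential moment. Then there are $\alpha,\beta>0$ such that the density $f$ proportional to $(\cosh\alpha x)^{-\beta}$ has the following property. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, the two errors exceed $c$ with probability at least $1-\epsilon$.*

Part A of Theorem 2 is essentially the argument of Section 11 of Cao and Devroye (1996). Part B shows that, among kernels of bounded variation, it can be taken no further. Both theorems rest on the following result.

**Theorem 3.** *There is a unimodal density $f$ with $K*f$ unimodal if and only if $K$ is tame. There is a log-concave density $f$ with $K*f$ log-concave if and only if $K$ has an exponential moment.*

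The last theorem gives the sharp tail threshold for Theorem 1.

**Theorem 4.** *A kernel is tame if $\int|x|K(x)\,dx<\infty$, or if it is monotone on $(-\infty,-R)$ and on $(R,\infty)$ for some $R$. Conversely, let $T:[0,\infty)\to[0,1]$ decrease to zero with $\int_0^\infty T=\infty$. Then there is a bounded, smooth, symmetric kernel that is not tame and satisfies $\int_{|z|>x}K\le T(x)$ for all $x\ge1$.*

Below, $c$ and $C$ denote positive constants that may change from line to line. We fix an even real Schwartz function $\psi$ with $\hat\psi=1$ on $[-1,1]$ and $\hat\psi=0$ off $[-2,2]$. We also fix a smooth even density $\omega$ supported on $[-1,1]$.

## 3. Reduction to the smoothing factor.

We use two facts from Cao and Devroye (1996, equation (1) and Lemma 1). If $f\in\mathcal G$ and $\delta>0$, then almost surely
$$\int|g_n-f_{nH}|\to0,\qquad \sup_{h\ge\delta}\int|f_{nh}-K_h*f|\to0. \tag{2}$$

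**Lemma 1.** *If $q_n\in\mathcal U_k$ converges weakly to a density $q$, then $q\in\mathcal U_k$ and $\int|q_n-q|\to0$.*

**Proof.** Every subsequence has a further subsequence along which the directions of monotonicity are fixed and the cut points converge in $[-\infty,\infty]$. Between consecutive limit points, the distribution function of $q$ is a limit of convex functions or of concave functions. Hence $q\in\mathcal U_k$, and the derivatives $q_n$ converge to $q$ almost everywhere along that subsequence. Scheffé's theorem completes the proof. □

**Lemma 2.** *Let $f\in\mathcal G\subseteq\mathcal U_k$.*

*(a) Under (i), the two errors tend to zero almost surely.*

*(b) For every $\delta>0$ there is $c>0$ such that, outside an event of probability $o(1)$, $H>\delta$ implies that the two errors exceed $c$.*

**Proof.** Under (i), (2) gives $H\to0$ almost surely. The empirical measure converges weakly to $f$ almost surely, so $f_{nH}$ and $g_n$ do too. Part (a) follows from Lemma 1 and (2).

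The function $h\mapsto\int|K_h*f-f|$ is continuous and tends to $2$ at infinity. It has no zero, since a zero would force $\hat K=1$ near the origin. It is therefore bounded away from zero on $[\delta,\infty)$, and (2) gives (b). □

## 4. Tame kernels and condition (i).

**Lemma 3.** *A density with a finite mean or with monotone tails is tame. If $f$ is a density and both $f$ and $K*f$ are tame, then $K$ is tame.*

**Proof.** If $v$ and $xv$ are integrable, then (1) holds with $u=-\psi'*(xv)$.

Suppose that $v\in L_1$ vanishes on $(-\infty,0)$ and is nonincreasing on $(0,\infty)$. Khinchine's representation gives $v=\int y^{-1}I_{(0,y)}\,\nu(dy)$ for a finite measure $\nu$. Thus $t\hat v(t)=\int_0^t\hat\nu$, and (1) holds with $u=\psi*\nu-v$. A density with monotone tails is the sum of such a function, the reflection of another, and a function of compact support.

Finally, let $g=K*f$. Since $\hat f(0)\neq0$, the local form of Wiener's lemma (Katznelson, 2004) provides $w\in L_1$ with $\hat w\hat f=1$ near the origin. In a punctured neighborhood of the origin, $\hat K=\hat g/\hat f$ is differentiable and
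$$t\hat K'=\hat w\,\bigl(t\hat g'-\hat K\,t\hat f'\bigr).$$
The right side agrees there with the transform of an integrable function. □

**Proof of part A of Theorems 1 and 2.** All members of $\mathcal U_k$ are tame. If $K$ is not, then by Lemma 3 neither $K$ nor any $K_h*f$ belongs to $\mathcal U_k$. This class is closed by Lemma 1, and it is scale invariant. Hence the $L_1$ distance from $K_h*f$ to $\mathcal U_k$ is positive and continuous in $h$. As $h\to\infty$, it tends to the positive distance from $K$ to $\mathcal U_k$. This gives (i), as in Lemma 5 of Cao and Devroye (1996), and our Lemma 2 applies.

The class $\mathcal L$ is also closed and scale invariant, and its members have exponential moments (Saumard and Wellner, 2014). By Fubini's theorem, $K_h*f$ has an exponential moment only if $K$ does. The same argument applies. □

The necessity statements of Theorem 3 have been proved along the way.

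## 5. Unimodal densities that remain unimodal.

Throughout this section $K$ is tame. Put $\|v\|_*=\int(1+|x|)|v'(x)|\,dx$.

**Lemma 4.** *$\|K_h*\psi-\psi\|_*\to0$ as $h\downarrow0$.*

**Proof.** Let $u$ and $r$ be as in (1) for $K$. Then $\int u=\hat u(0)=0$, since otherwise $\hat K$ would be unbounded near zero. Put $\kappa=K_h*\psi-\psi$, with $2h<r$. The function $t\hat\kappa(t)$ is continuous, and off the origin it has the bounded derivative
$$(\hat K(ht)-1)\,(t\hat\psi(t))'+\hat u(ht)\,\hat\psi(t).$$
The Fourier transform of the tempered distribution $x\kappa'$ is $-(t\hat\kappa)'$. Therefore
$$x\kappa'=K_h*(x\psi')-x\psi'-u_h*\psi,\qquad \kappa'=K_h*\psi'-\psi'.$$
Both tend to zero in $L_1$, because $v_h*w\to(\int v)\,w$ in $L_1$ whenever $v,w\in L_1$. □

We need an even density $\rho$, nonincreasing on $[0,\infty)$, such that
$$\hat\rho=0\text{ off }[-1,1],\qquad \rho''\le-c_0<0\text{ on }[-1,1],\qquad -\rho'(x)\ge cx^{-3}\text{ for }x\ge1. \tag{3}$$
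To obtain one, let $q$ be the convolution of $(\sin x/x)^4$ with $I_{[-1,1]}$. It is even, lies between two positive multiples of $(1+|x|)^{-4}$, and has a compactly supported transform. The function $\int_x^\infty yq(y)\,dy$ is even and integrable, its transform has compact support, and its second derivative at zero is $-q(0)<0$. Dilate it sufficiently and normalize. All derivatives of $\rho$ are bounded.

Let $U_b$ be the uniform density on $[-b,b]$, and interpret $\rho*U_0$ as $\rho$. Let $\mathcal S$ be the cone of functions $\int\rho*U_b\,\nu(db)$, where $\nu$ is a finite positive measure on $[0,\infty)$. Every $v\in\mathcal S$ is smooth, even, and nonincreasing on $[0,\infty)$. It satisfies $\psi*v=v$ and $\|v''\|_\infty\le\|\rho''\|_\infty\int v$.

Smoothing a member of $\mathcal S$ may create bumps in its tails. We remove them by adding a small member of $\mathcal S$, then remove the bumps created by that addition, and continue. This iteration is modeled on the algorithm of Rubio de Francia (1984).

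**Lemma 5.** *Let $0<\eta<1$. For all sufficiently small $h$ the following holds. For every $b\ge0$ there is a density $w_b$ such that $w_b-(1-\eta)\,\rho*U_b\in\mathcal S$ and*
$$x\,(K_h*w_b)'(x)\le0\qquad(|x|\ge1).$$

**Proof.** For $v\in\mathcal S$, put $\theta=K_h*v-v=\kappa*v$, with $\kappa$ as in Lemma 4. Integration by parts gives
$$x\theta'=(x\kappa')*v+\kappa*(xv)'.$$
Since $\int|\kappa|\le\int|x\kappa'|$ and $\int|(xv)'|\le2\int v$, we obtain $\|\theta\|_*\le3\|\kappa\|_*\int v$.

Let $x\ge1$, $y\in\mathbb R$ and $s=1+|y|$. Then $x+s\ge|x-s|+2$ and $|x-s|\le1+|\pm x-y|$. By (3), for a constant $C_0$ depending only on $\rho$ and $\psi$,
$$\rho(x-s)-\rho(x+s)\ge\int_{|x-s|+1}^{|x-s|+2}|\rho'|\ge\frac{c}{(3+|\pm x-y|)^3}\ge\frac{|\psi(\pm x-y)|}{C_0}. \tag{4}$$
Define
$$Mv=C_0\int|\theta'(y)|\;\rho*I_{[-1-|y|,\,1+|y|]}\;dy\ \in\mathcal S .$$
Because $\theta'=\psi*\theta'$, inequality (4) yields
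$$|(K_h*v-v)'(x)|\le|(Mv)'(x)|\qquad(|x|\ge1). \tag{5}$$
Moreover, $\int Mv=2C_0\|\theta\|_*\le6C_0\|\kappa\|_*\int v$. By Lemma 4, for all small $h$ this is at most $\eta\int v$ for every $v\in\mathcal S$.

Set $v_0=\rho*U_b$, $v_{i+1}=Mv_i$ and $V=\sum_{i\ge0}v_i$. Then $V\in\mathcal S$ and $\int V\le1/(1-\eta)$. At each $x$, all the $v_i'(x)$ have the same sign. Hence (5) gives
$$|(K_h*V-V)'(x)|\le\sum_{i\ge1}|v_i'(x)|\le|V'(x)|\qquad(|x|\ge1).$$
The density $w_b=V/\int V$ has the required properties. □

Now take $\eta<\eta_0=c_0/(16\|\rho''\|_\infty)$. Choose $h$ so small that Lemma 5 applies and $K_h*\rho''\le-c_0/2$ on $[-1,1]$. For $b_0=0$ and *arbitrary* $b_1,b_2,\ldots\ge0$, put
$$f=(1-\eta)\sum_{j\ge0}\eta^jw_{b_j}. \tag{6}$$
This is a density in $\mathcal S$. It equals $(1-\eta)^2\rho+v$, where $v\in\mathcal S$ and $\int v\le2\eta$. On $[-1,1]$, therefore,
$$(K_h*f)''\le-c_0/8+2\eta\|\rho''\|_\infty<0 .$$
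By Lemma 5, $K_h*f$ is nondecreasing on $(-\infty,-1]$ and nonincreasing on $[1,\infty)$. Being smooth and concave in between, it is unimodal. (Hasebe and Ueda (2018) use the same division into three regions.) After rescaling $f$, this proves the first statement of Theorem 3.

## 6. Proof of part B of Theorem 1.

We use the free parameters in (6) to give $f$ a sequence of long, low plateaus. At a suitable sample size, one plateau dominates the criterion, and its observations are too sparse for a small smoothing factor. Adding components one scale at a time is a familiar device from slow convergence theorems (Devroye and Györfi, 1985).

**Lemma 6.** *There are $\lambda,\delta>0$, depending only on $K$ and $k$, with the following property. Fix $0<a<1$ and a function $A\ge0$ with $\int A=1-a$. Put*
$$b=\frac{na}{2\lambda},\qquad\mu=\frac a{24k},\qquad f^*=A+aU_b,$$
*and let $f^*_{nh}$ be the kernel estimate based on $n$ observations from $f^*$. With probability tending to one,*
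$$\int|f^*_{n1}-K*f^*|\le\frac\mu{10},\qquad \inf_{h\le\delta,\ g\in\mathcal U_k}\int|f^*_{nh}-g|\ge\frac\mu2 .$$

**Proof.** Label each observation by its mixture component. The contribution of $A$ to $f^*_{n1}-K*f^*$ has expected norm $o(1)$, by the law of large numbers in $L_1$.

For the plateau, replace $K$ by a bounded density $L$ of compact support. This changes the expected norm by at most $2a\int|K-L|$. The resulting function has variance at most $a\int L^2/(2bn)$ at each point, and it vanishes off an interval of length $2b+O(1)$. Thus
$$\mathbf E\int|f^*_{n1}-K*f^*|\le2a\int|K-L|+a\Bigl(\lambda^{-1}\int L^2\Bigr)^{1/2}+o(1).$$
Choose $L$ and then $\lambda$ so that the right side is at most $\mu/20+o(1)$. These choices do not depend on $a$ or $A$. Changing one observation changes the integral by at most $2/n$, so the bounded differences inequality (McDiarmid, 1989) gives the first assertion.

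Choose $R$ with $\int_{-R}^RK\ge4/5$, and set $\delta=1/(100R\lambda)$. Divide $[b/2,b]$ into $2k$ blocks of length $3\ell$, where $\ell=b/(12k)$. Note that $n\mu=\lambda\ell$. For a block $J$, let $J'$ be its middle third. Let $S$ be the union of those intervals of radius $R\delta$ around the observations that are contained in $J'$.

The fraction of observations contributing to $S$ tends to $\mu$ in probability. The fraction within distance $\sqrt b$ of $J$ tends to $3\mu$. For $h\le\delta$, the observations farther away contribute at most $\int_{|z|>\sqrt b/\delta}K=o(1)$ to $\int_Jf^*_{nh}$. Hence, with probability tending to one, for all blocks and all $h\le\delta$,
$$\int_Jf^*_{nh}\le4\mu,\qquad\int_Sf^*_{nh}\ge\frac{3\mu}4,\qquad|S|\le2R\delta\cdot2n\mu=\frac\ell{25}.$$

On this event, suppose that $\int|f^*_{nh}-g|<\mu/2$ for some $h\le\delta$ and $g\in\mathcal U_k$. Since $g$ has at most $2k-1$ cut points, it is monotone on the interior of some block $J$. On $J'$ we then have $g\le\ell^{-1}\int_Jg\le5\mu/\ell$. So $\int_Sg\le\mu/5$, and $\int_S(f^*_{nh}-g)>\mu/2$, a contradiction. □

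Fix $\eta<\min(\eta_0,1/(2400k))$, and rescale $K$ so that the value of $h$ chosen for (6) is one. Take $\lambda$ and $\delta$ from Lemma 6. Given $b_0,\ldots,b_{j-1}$, apply that lemma with
$$a=\eta^j,\qquad A=(1-\eta)\sum_{i<j}\eta^iw_{b_i}.$$
Choose $n=n_j$ larger than the previous sample sizes, and put $b_j=na/(2\lambda)$. Take $n$ so large that the event in Lemma 6 has probability at least $1-1/j$, that $n\eta a\ge10j$, and that $\int|\rho*U_{b_j}-U_{b_j}|\le\eta$. This defines $f$ in (6).

Whatever the later choices, $(f-A)/a$ is a density bounded below by $(1-\eta)^2\rho*U_{b_j}$. Hence $\int|f-f^*|\le5\eta a$. Couple samples from $f$ and $f^*$ in independent pairs, each pair differing with probability at most $5\eta a/2$. By Chebyshev's inequality, with probability at least $1-1/j$ at most $3\eta an$ pairs differ. In that case
$$\sup_h\int|f_{nh}-f^*_{nh}|\le6\eta a .$$
We have $\eta a\le\mu/100$ and $K*f\in\mathcal U_1\subseteq\mathcal G$. Thus, with probability at least $1-2/j$,
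$$\Delta_n(1)\le\frac\mu{10}+11\eta a\le0.21\,\mu,\qquad\inf_{h\le\delta}\Delta_n(h)\ge\frac\mu2-6\eta a\ge0.44\,\mu .$$
Since $1/n\le\mu/1000$, every solution then has $H>\delta$. Lemma 2(b) completes the proof. □

## 7. $\mathcal G$ is the class of log-concave densities.

Let $K$ have an exponential moment, and rescale it so that $\int e^{5|z|}K(z)\,dz<\infty$. Let $f$ be proportional to $(\cosh x)^{-\beta}$, and put $p=K*f$. For $\beta\le1$,
$$e^{-|z|}\le f(x-z)/f(x)\le e^{|z|}. \tag{7}$$

**Lemma 7.** *For all sufficiently small $\beta$ there is $c>0$ with $-(\log p)''(x)\ge ce^{-2|x|}$ for all $x$.*

**Proof.** Let $Z$ have density $K(z)f(x-z)/p(x)$. By (7), this lies between $cK(z)e^{-|z|}$ and $CK(z)e^{|z|}$, uniformly in $x$ and $\beta\le1$. The standard formula for the second derivative of the logarithm of a mixture gives
$$-(\log p)''(x)=\beta\,\mathbf E\,\mathrm{sech}^2(x-Z)-\beta^2\,\mathbf{Var}\tanh(x-Z).$$
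We have $\mathrm{sech}^2(x-z)\ge e^{-2|z|}\mathrm{sech}^2x$ and $|\tanh(x-z)-\tanh x|\le e^{2|z|}\mathrm{sech}^2x$. The right side is therefore at least $c\beta\,\mathrm{sech}^2x-C\beta^2\mathrm{sech}^4x$, with constants that do not depend on $\beta$. □

This completes the proof of Theorem 3. From now on $K$ has bounded variation, and $\beta\le1/8$ is fixed as in Lemma 7. Both $f$ and $p$ lie between positive multiples of $e^{-\beta|x|}$, and $|p'|+|p''|\le Cp$.

Plateaus are not available in this class. We look instead at the place where the sampling noise overtakes the curvature of $\log p$. Define
$$x_n=\frac{\log n}{4+\beta},\qquad r_n=n^{-1/2}e^{-\beta x_n/2}=e^{-(2+\beta)x_n}.$$
Note that $nr_n\to\infty$.

**Lemma 8.** *The sequence $\Delta_n(1)/r_n$ is bounded in probability.*

**Proof.** Put $\xi=f_{n1}-p$. By (7), for a bounded function $L$, the variance of $n^{-1}\sum_iL(x-X_i)$ is at most $n^{-1}f(x)\int e^{|z|}L^2(z)\,dz$.

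Apply this to $L=K$ and to $L=K-\omega_s*K$, where $s\le1$. The latter function is bounded uniformly in $s$, and satisfies $\int|L|\le Cs$ and $\int e^{2|z|}|L|\le C$. By the Cauchy–Schwarz inequality, $\int e^{|z|}L^2\le Cs^{1/2}$. Hence
$$\mathbf E|\xi(x)|\le Cn^{-1/2}e^{-\beta|x|/2},\qquad\mathbf E|(\xi-\omega_s*\xi)(x)|\le Cs^{1/4}n^{-1/2}e^{-\beta|x|/2}. \tag{8}$$

Take a smooth partition of unity $\chi(\cdot-j)$, $j\in\mathbb Z$, with $\chi\ge0$ supported on $[-1,1]$. Put $d_j=x_n-|j|$ and $s_j=e^{-d_j/2}$. Then
$$n^{-1/2}e^{-\beta|j|/2}=r_ne^{\beta d_j/2}=e^{-(2+\beta/2)d_j}\,e^{-(2+\beta)|j|}. \tag{9}$$
For $B>0$, define
$$\zeta=\sum_{j:\,d_j\ge B}\chi(\cdot-j)\,(\omega_{s_j}*\xi).$$
The $j$-th term and its first two derivatives are bounded by $Cs_j^{-3}\int_{j-2}^{j+2}|\xi|$. By (8) and (9), this bound has mean at most $Ce^{-d_j/2}e^{-(2+\beta)|j|}$. Apply Markov's inequality and sum over $j$. For any $\gamma>0$, outside an event of probability at most $Ce^{-B/2}/\gamma$,
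$$|\zeta(x)|+|\zeta'(x)|+|\zeta''(x)|\le\gamma\,p(x)e^{-2|x|}\qquad\text{for all }x.$$
If $\gamma$ is a small enough constant, $g=p+\zeta$ is then positive, and Lemma 7 gives
$$g'^2-gg''\ge p'^2-pp''-C\gamma\,p^2e^{-2|x|}>0 .$$
So $g/\int g\in\mathcal L$. Normalization at most doubles the distance to $f_{n1}$, whence $\Delta_n(1)\le2\int|\xi-\zeta|$. Finally, by (8) and (9),
$$\mathbf E\int|\xi-\zeta|\le Cr_n\Bigl(\sum_{d_j\ge B}e^{(\beta/2-1/8)d_j}+\sum_{d_j<B}e^{\beta d_j/2}\Bigr)\le C_B\,r_n .$$
Since $B$ is arbitrary, the lemma follows. □

**Lemma 9.** *For all $D,\epsilon>0$ there is $\delta>0$ such that*
$$\liminf_{n\to\infty}\mathbf P\Bigl\{\inf_{h\le\delta}\Delta_n(h)>Dr_n\Bigr\}\ge1-\epsilon .$$

**Proof.** Fix a smooth nonzero $\tau$, supported in $(0,1)$, with $0\le\tau\le1$. For an integer $N$ and $1\le i\le3N$, put
$$\tau_i(y)=\tau(3Ny-i+1),\qquad\varphi_i(x)=e^{\beta(x-x_n)}\tau_i(x-x_n).$$
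The $\varphi_i$ have disjoint consecutive supports in $[x_n,x_n+1]$, and $\sum_i\varphi_i\le2$. Let $m(q)$ be the vector with coordinates $\int\varphi_iq$, and define
$$\Phi(m)=\sum_{l=1}^N\bigl(\min(m_{3l-2},m_{3l})-m_{3l-1}\bigr)_+ .$$
The function $\Phi$ is positively homogeneous and 1-Lipschitz for the $\ell_1$ norm. It is unchanged when one constant is added to all coordinates.

If $g\in\mathcal L$, then $e^{\beta x}g(x)$ is log-concave. Its infimum over the middle one of three consecutive supports is at least the smaller of its suprema over the other two. Since the $\tau_i$ have equal integrals, $\Phi(m(g))=0$. Consequently
$$2\Delta_n(h)\ge\Phi(m(f_{nh})). \tag{10}$$

Consider first the mean of $m(f_{nh})$. For a constant $c_1>0$, we have $e^{\beta x}f(x)=c_1(1+e^{-2x})^{-\beta}=c_1+O(e^{-2x})$ on the whole line. Hence, uniformly in $h\le1$,
$$e^{\beta x}(K_h*f)(x)=c_1\int e^{\beta hz}K(z)\,dz+O(e^{-2x}).$$
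So $m(K_h*f)$ is within $\ell_1$ distance $C_1r_n$ of a vector with equal coordinates, where $C_1$ does not depend on $N$.

For the random part, put $Y_i(s)=n^{-1}\sum_{l=1}^n\varphi_i(X_l+s)-\mathbf E\varphi_i(X_1+s)$. Then
$$m_i(f_{nh}-K_h*f)=\int K(z)\,Y_i(hz)\,dz .$$
A variance bound gives $\mathbf E|Y_i'(s)|\le C_Nr_ne^{|s|}$. For all $h\le\delta\le1$, the $\ell_1$ distance between $m(f_{nh}-K_h*f)$ and $Y(0)=(Y_i(0))_i$ is at most
$$R_n=\sum_i\int K(z)\int_{-\delta|z|}^{\delta|z|}|Y_i'(s)|\,ds\,dz,$$
and $\mathbf ER_n\le C_N\delta r_n$. By (10),
$$2\inf_{h\le\delta}\Delta_n(h)/r_n\ge\Phi(Y(0)/r_n)-C_1-R_n/r_n. \tag{11}$$

Fix $N$ and let $n\to\infty$. The variance of $Y_i(0)/r_n$ tends to $c_1\int e^{\beta y}\tau_i^2(y)\,dy$, which lies between $c/N$ and $C/N$. The covariances tend to zero, since the supports are disjoint. The summands are bounded by $2/(nr_n)\to0$. By Lindeberg's theorem, $Y(0)/r_n$ converges in law to a vector $W$ of independent centered normal variables with these variances.

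The $N$ terms of $\Phi(W)$ are independent. Each has variance at most $C/N$. Each has mean at least $cN^{-1/2}$, as one sees by restricting to the event that its two outer coordinates are positive. Hence $\Phi(W)\to\infty$ in probability as $N\to\infty$. Choose $N$ with $\mathbf P\{\Phi(W)>2D+C_1+1\}\ge1-\epsilon/2$, and then $\delta\le 1$ with $C_N\delta\le\epsilon/2$. The lemma follows from (11) and Markov's inequality. □

**Proof of part B of Theorem 2.** By Lemma 8, there is $D$ such that $\Delta_n(1)+1/n\le Dr_n$ with probability at least $1-\epsilon/3$ for all large $n$. Lemma 9, applied with $\epsilon/3$, gives $\delta$ with $\liminf\mathbf P\{H>\delta\}\ge1-2\epsilon/3$. Apply Lemma 2(b). □

Both $f$ and the approximant in Lemma 8 are strictly log-concave. The theorem therefore also holds for the log-concave densities with a unique mode, the class considered by Cao and Devroye.

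## 8. Examples and proof of Theorem 4.

The first statement of Theorem 4 is contained in Lemma 3. For the second, take a probability sequence $(p_j)_{j\ge0}$ and put
$$K(x)=p_0\,\omega(x)+\sum_{j\ge1}\frac{p_j}2\bigl(\omega(x-2^j)+\omega(x+2^j)\bigr). \tag{12}$$
Hasebe and Ueda (2018) also place masses along a geometric sequence, in order to prevent unimodality under normal smoothing.

**Lemma 10.** *The kernel (12) is tame if and only if $\sum_j2^jp_j<\infty$.*

**Proof.** If the series converges, $K$ has a finite mean. Conversely, let $K$ satisfy (1). Write $\hat K=\hat\omega P$, where $P(t)=p_0+\sum_{j\ge1}p_j\cos2^jt$. On a small open interval in $(0,r)$ where $\hat\omega\ne0$,
$$P'=\frac{\hat u}{t\hat\omega}-\frac{\hat K\hat\omega'}{\hat\omega^2}.$$
Let $\chi$ be smooth, with compact support in that interval and $\int\chi=1$. Then $\chi P'$ is the transform of an integrable function, so $Q(x)=\int\chi(t)P'(t)e^{-itx}\,dt$ is integrable. Termwise differentiation of $P$ in the sense of distributions gives
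$$Q(x)=\frac i2\sum_{j\ge1}2^jp_j\bigl(\hat\chi(2^j-x)-\hat\chi(-2^j-x)\bigr).$$
Choose $0<\epsilon<1$ with $|\hat\chi|\ge1/2$ on $[-\epsilon,\epsilon]$. If $|x-2^m|\le\epsilon$, every center $\pm2^j$ other than $2^m$ is at distance at least $\max(2^j,2^m)/4$ from $x$. Since $|\hat\chi(y)|\le C|y|^{-3}$, it follows that
$$|Q(x)|\ge2^mp_m/4-C4^{-m}.$$
Integrating over these disjoint intervals gives $\sum_m2^mp_m<\infty$. □

Given $T$, take $p_j=T(2^{j+1})-T(2^{j+2})$ for $j\ge1$, and $p_0=1-T(4)$. For $x\ge1$, let $m\ge1$ be the least integer with $2^m+1>x$. Then $\int_{|z|>x}K\le T(2^{m+1})\le T(x)$. On the other hand,
$$\sum_{j\ge1}2^jp_j\ge\sum_{m\ge1}2^{m-1}T(2^{m+1})=\infty .$$
This proves Theorem 4. □

**Kernels that fail.** The uniform, Epanechnikov, normal, exponential and Cauchy kernels are all tame. So is Fejér's kernel, although it has an infinite mean and infinitely many modes: here $\hat K(t)=(1-|t|)_+$, and $t\hat K'=\hat K-\hat\psi$ near the origin. None of these kernels makes the method consistent on the unimodal class.

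**One kernel for many classes.** Take $p_0=0$ and $p_j=2^{-j}$ in (12), which gives a smoothed symmetric St. Petersburg law. By Theorem 1, this single kernel is strongly consistent for every target class with a bounded number of modes. This covers the normal, gamma, Pearson, symmetric unimodal and log-concave classes discussed by Cao and Devroye. Its tail probabilities have the same order as those of the Cauchy kernel, so beyond the threshold of Theorem 4 the size of the tails does not decide consistency.

**The cost in bias.** A kernel that is consistent on $\mathcal U_1$ has an infinite mean. Let $f$ be any density, and fix $t\neq0$ with $\hat f(t)\neq0$. We have $\int|K_h*f-f|\ge|\hat f(t)|\,(1-\mathrm{Re}\,\hat K(ht))$ and $\int_0^\infty h^{-2}(1-\cos hy)\,dh=\pi|y|/2$. Therefore
$$\int_0^1h^{-2}\Bigl(\int|K_h*f-f|\Bigr)dh=\infty .$$
However smooth $f$ may be, the bias of such a kernel is not $O(h^{1+\epsilon})$ for any $\epsilon>0$.
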